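# The Bayes Optimal Multipartite Ranking Is a Devil's Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ranking with $K$ ordered labels under the pairwise risk with general costs, also known as the multipartite AUC. The Bayes optimal scorer has been known only for $K\le 3$ and for costs that satisfy a scale condition. We treat all remaining cases. The answer depends on the rank $2r$ of the skew-symmetric cost matrix, and the known cases are exactly those with $r=1$. An optimal scorer always exists, and it assigns each instance the score that maximizes a linear function of its class probabilities. If $r\ge2$ and the class probabilities have a positive density, the optimal ranking is given by a devil's staircase: a scorer with no ties, with zero gradient almost everywhere, and with discontinuities in every ball. Computing the optimum is strongly NP-hard for every fixed cost matrix with $r\geq 2$, including four classes with unit costs. Finally, under a density, the best scorer with $m$ values has excess risk of exact order $m^{-1-1/r}$. The upper bound holds for every distribution and is achieved by a linear rule that can be fitted on top of a probabilistic classifier.

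## 1 Introduction

Many learning tasks ask for an ordering of instances, while the labels are grades such as relevance levels, star ratings or stages of a disease. A standard criterion for this *multipartite ranking* problem is the expected cost of misordered pairs. With unit costs it is equivalent to the concordance index (Fürnkranz et al., 2009).

With two classes, it is optimal to sort by the probability of the higher class. Uematsu and Lee (2015) showed that with three classes it is optimal to sort by a ratio of two linear functions of the class probabilities. Their formula extends to more classes if the costs satisfy a *scale condition*. Lukasik et al. (2025) still list these as the cases with a tractable optimum. Unit costs with four classes are not among them. The obstacle is that pairwise preferences can form cycles, so the risk cannot be minimized one pair at a time. It is not even clear that its infimum is attained.

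We ask what the optimal scorer is for general costs, and whether it can be computed or approximated. One might expect a smooth function of the class probabilities that merely lacks a closed form. However, a smooth scorer gives almost the same score to a whole slab of instances. Once the scale condition fails, the slab contains pairs with a strong preference between them, and reordering it lowers the risk. This happens at every scale.

The paper makes four contributions. We prove that an optimal scorer exists for every distribution and obeys a linear rule (Theorem 1). We show that without the scale condition it is singular whenever the class probabilities have a density (Theorem 2). We show that the same condition separates sorting from NP-hardness (Theorem 3). We then find the exact rate of approximation by scorers with finitely many values (Theorem 4), which gives a consistent post-processing method (Theorem 5).

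### 1.1 Preliminaries

Let $(X,Y)$ be a random pair with $Y\in\{1,\dots,K\}$, and let $(X',Y')$ be an independent copy. The vector of class probabilities $\eta(x)$ lies in the simplex $\Delta\subset\mathbb R^K$, and $\mu$ denotes the law of $\eta(X)$. Densities, balls and null sets in $\Delta$ refer to its $(K-1)$-dimensional affine hull.

We are given costs $c_{yy'}\in[0,1]$ for $y>y'$, with $c_{K1}>0$, and we set $c_{yy'}=0$ for $y\le y'$. A *scorer* is a measurable real function $f$. Its risk is
$$R(f)=\mathbb E\Big[c_{YY'}\Big(\mathbf 1\{f(X)<f(X')\}+\tfrac12\mathbf 1\{f(X)=f(X')\}\Big)\Big].$$
We write $R^*=\inf_fR(f)$ and call $f$ *Bayes optimal* if $R(f)=R^*$.

## 2 Bayes optimal multipartite scorer

Define $A_{yy'}=c_{yy'}-c_{y'y}$ and $\omega(u,v)=u^\top Av$. The matrix $A$ is skew-symmetric, so its rank is an even number $2r$. Symmetrizing the risk gives
$$R(f)=\tfrac12\mathbb E\,c_{YY'}-\tfrac14Q(f),\qquad Q(f)=\mathbb E\big[\omega(\eta(X),\eta(X'))\operatorname{sgn}(f(X)-f(X'))\big].\tag{1}$$
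Thus $\omega(\eta(x),\eta(x'))$ measures the gain from placing $x$ above $x'$.

**Example 1 (Scale condition).** The condition of Uematsu and Lee is $c_{yy'}=w_yw_{y'}(s_y-s_{y'})$ for $y>y'$, with some $w,s\ge0$. It gives $r=1$. So does any choice of costs with $K\le3$.

**Example 2 (Concordance index).** Unit costs give $r=\lfloor K/2\rfloor$. For $K=4$, the vectors $u=(0.6,0,0,0.4)$, $v=(0,1,0,0)$ and $w=(0.4,0,0.6,0)$ form a cycle: $\omega(v,u)$, $\omega(w,v)$ and $\omega(u,w)$ are all positive.

To a scorer $f$ we attach the curve
$$\theta_f(t)=A\,\mathbb E\big[\eta(X)\operatorname{sgn}(t-f(X))\big]\in\mathbb R^K .$$
The number $\eta(x)^\top\theta_f(t)$ is the gain from giving $x$ the score $t$ while all other scores stay fixed. All proofs are in the appendix.

**Theorem 1.** *For every distribution and all costs:*

*(a) There is a Bayes optimal scorer of the form $\varphi\circ\eta$ with $\varphi:\Delta\to\mathbb R$ Borel.*

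*(b) Every Bayes optimal $f$ satisfies $f(X)\in\arg\max_{t}\eta(X)^\top\theta_f(t)$ almost surely.*

*(c) For every Bayes optimal $f$, outside a null set of instances, $f(x)=f(x')$ implies $\omega(\eta(x),\eta(x'))=0$.*

A subspace on which $\omega$ vanishes has dimension at most $K-r$. Part (c) therefore confines the class probabilities of each level set to an affine subspace of codimension at least $r$ in $\Delta$. This leads to two very different cases.

**Rank two.** Let $r=1$, $a_y=c_{y1}$ and $b_y=c_{Ky}$. All $4\times4$ Pfaffians of $A$ vanish, which gives $c_{K1}A=ab^\top-ba^\top$. Sorting by $a^\top\eta/(a+b)^\top\eta$, with $0/0=0$, then orders every pair correctly. This is the solution of Uematsu and Lee. Taking $w=(a+b)/\sqrt{c_{K1}}$ and $s_y=a_y/(a_y+b_y)$ shows that their scale condition is equivalent to $r=1$.

**Higher rank.** For $r\ge2$, level sets have codimension at least two. No regular function behaves in this way.

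**Theorem 2.** *Suppose that $r\ge2$ and that $\mu$ has a density. Let $f$ be any Bayes optimal scorer. Define the convex function $h(v)=\sup_tv^\top\theta_f(t)$, and let $\varphi=\partial h/\partial v_K$ at the points of $\Delta$ where $h$ is differentiable.*

*(a) Almost surely $f(X)\ne f(X')$, and $f$ and $\varphi\circ\eta$ order $X,X'$ in the same way.*

*(b) At $\mu$-almost every point, $\varphi$ is differentiable relative to its domain and its gradient is zero.*

*(c) If the density is positive almost everywhere on an open ball $O\subset\Delta$, then $f(X)$ does not agree almost surely on $\{\eta(X)\in O\}$ with any continuous function of $\eta(X)$.*

For instance, take unit costs and four Gaussian classes in $\mathbb R^3$, with a common nonsingular covariance and affinely independent means. Then $\eta$ is a diffeomorphism onto the open simplex, so no Bayes optimal scorer is continuous on any nonempty open subset of $\mathbb R^3$.

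**Remark 2.1 (Pairwise logistic loss).** Suppose that $f$ minimizes $\mathbb E[c_{YY'}\ell(f(X)-f(X'))]$ for the logistic loss $\ell$. Stationarity gives $\eta(X)^\top\Psi(f(X))=0$ almost surely, where
$$\Psi_y(t)=\mathbb E\big[c_{yY}\ell'(t-f(X))-c_{Yy}\ell'(f(X)-t)\big].$$
Each $\Psi_y$ is continuous and nondecreasing, and $\Psi_K$ is strictly increasing. In the open simplex, the equation $v^\top\Psi(t)=0$ is therefore solvable on an open set, where its root is unique and continuous in $v$. By Theorem 2(c), if $r\ge2$, then $f$ is suboptimal for *every* distribution such that $\mu$ has a density that is positive on some ball.

**Computation.** The rule in Theorem 1(b) is a fixed-point condition, because the curve depends on $f$. An efficiently computable formula for the optimum would imply P = NP.

**Theorem 3.** *Fix $K$ and rational costs with $r\ge2$. Given a list of labeled examples, computing $R^*$ for their empirical distribution is NP-hard. Moreover, unless P = NP, it cannot be approximated within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

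## 3 Methodology

Theorem 1(b) suggests replacing the curve by finitely many points. Let $\mathcal F_m$ be the class of *linear grading rules*
$$\psi(v)=\min\,\arg\max_{1\le j\le m}v^\top\theta_j,\qquad \theta_1,\dots,\theta_m\in\mathbb R^K .$$
Cutting an optimal ranking into $m$ groups of equal probability costs $O(1/m)$. The true rate is faster, and linear rules achieve it.

**Theorem 4.** *There is a constant $C_r$, depending only on $r$, such that for every distribution and every $m$,*
$$\inf_{\psi\in\mathcal F_m}R(\psi\circ\eta)-R^*\le C_r\,m^{-1-1/r}.$$
*If $\mu$ has a nonzero absolutely continuous part, there is $c>0$ such that, for all $m$, every scorer $f$ with at most $m$ values satisfies*
$$R(f)-R^*\ge c\,m^{-1-1/r}.$$

For the concordance index, the rate is $m^{-2}$ with two or three classes, $m^{-3/2}$ with four or five, and $m^{-4/3}$ with six or seven.

**Post-processing algorithm.** Suppose that we have a model $\hat\eta$ with values in $\Delta$ and an independent validation sample of size $N\geq2$. We use $\hat\eta(x)$ as a feature vector and fit the linear rule on the validation sample, as Chen et al. (2024) do for classification under fairness constraints. That is, we choose $\hat\psi\in\mathcal F_m$ to maximize
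$$\frac1{N(N-1)}\sum_{i\ne j}A_{Y_iY_j}\operatorname{sgn}\big(\psi(\hat\eta(X_i))-\psi(\hat\eta(X_j))\big).$$
The grades of the sample are determined by the signs of $N\binom m2$ linear forms in $mK$ variables. An exact maximizer can thus be found by enumerating the faces of a hyperplane arrangement, using $(Nm)^{O(mK)}$ linear programs.

**Sensitivity analysis.** Although the optimal scorer is very irregular, the risk of this procedure is stable under errors in the model.

**Theorem 5.** *For an absolute constant $C$, with probability at least $1-\delta$,*
$$R(\hat\psi\circ\hat\eta)-R^*\le \mathbb E\|\hat\eta(X)-\eta(X)\|_1+C_r\,m^{-1-1/r}+C\sqrt{\frac{mK\log(Nm)+\log(1/\delta)}N}.$$

Any consistent estimator of $\eta$ therefore yields a consistent ranking method for all costs. For an explicitly given finite distribution and fixed $K$, taking $\hat\eta=\eta$ gives a randomized $\varepsilon$-approximation in time $\exp\big(O(\varepsilon^{-r/(r+1)}\log(1/\varepsilon))\big)$ times a polynomial in the input length.

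## 4 Related literature

Besides Uematsu and Lee (2015), the closest work is that of Clémençon et al. (2013), who restrict the distribution so that one scorer is optimal for all bipartite subproblems. Clémençon and Vayatis (2009) study piecewise constant scorers for two classes. Cycles such as that of Example 2 go back to Steinhaus and Trybuła (1959). Duchi et al. (2010) and Calauzènes et al. (2012) show that convex ranking surrogates fail on some distributions. Remark 2.1 shows failure on all distributions in a broad class.

Optimal ordering is NP-hard for arbitrary preferences (Cohen et al., 1999) and has an additive approximation scheme (Frieze and Kannan, 1999). The ordered sum in (1) also appears in a formula for the symplectic capacity of a polytope (Haim-Kislev, 2019), which is NP-hard to compute when the dimension is part of the input (Leipold and Vallentin, 2024). Theorem 3 needs only dimension four. Its reduction uses the quartic polynomials that show cyclic polytopes to be neighborly (Gale, 1963). For finitely many instances, Theorem 1(b) is the familiar condition that no single insertion improves an optimal order (Martí and Reinelt, 2011).

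## 5 Conclusion

The scale condition is the exact boundary for multipartite ranking. Under it, the Bayes optimal scorer is a ratio of linear functions. Without it, an optimal scorer still exists and follows a linear rule, but it is singular under a density and NP-hard to compute. The rank of the cost matrix determines how many grades are needed to approximate it. We do not claim that the conditions of Theorem 1 are sufficient for optimality, or that the dependence on $N$ in Theorem 5 is optimal.

## A Proof of Theorem 1

We first allow randomized scores. Let $\omega$ be a skew-symmetric form on a finite-dimensional space $V$, and let $\nu$ be a finite, compactly supported measure on $V$. Write $\bar\nu=\int v\,d\nu$. A *plan* for $\nu$ is a measure $\pi$ on $V\times\mathbb R$ with first marginal $\nu$. Set
$$\langle\pi,\pi'\rangle=\iint\omega(v,v')\operatorname{sgn}(t-t')\,d\pi(v,t)\,d\pi'(v',t'),\qquad Q(\pi)=\langle\pi,\pi\rangle .$$
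This pairing is symmetric. Let $Q^*(\nu)$ be the supremum of $Q$ over plans for $\nu$. Reversing the scores shows that $|Q(\pi)|\le Q^*(\nu)$.

A plan is *$\xi$-optimal* if $Q(\pi)\ge Q^*(\nu)-\xi$, and *diffuse* if its second marginal has no atoms. For an interval $I$, let $\pi_I$ be the restriction of $\pi$ to $V\times I$, and let $\nu_I$ be its first marginal.

A scorer $f$ gives a plan for $\mu$ of value $Q(f)$, namely the law of $(\eta(X),f(X))$. Any plan for $\mu$ can be made to have second marginal uniform on $[0,1]$, by breaking ties with an independent uniform variable and passing to ranks. This does not change its value.

### A.1 The case of finite support

**Lemma 1.** *If $\mu$ has finite support, the maximum of $Q$ over plans with scores in $\{1,\dots,m\}$ is attained by a rule in $\mathcal F_m$.*

*Proof.* Such a plan assigns a probability vector on $\{1,\dots,m\}$ to each atom $v$. Since $\omega(v,v)=0$, the value $Q$ is affine in each of these vectors separately. Hence some deterministic map $\psi$ is a maximizer. Choose one that minimizes $\sum_v\psi(v)$. Moving the atom $v$ to grade $j$ changes $Q$ by $2\mu(\{v\})\,v^\top(\theta_\psi(j)-\theta_\psi(\psi(v)))$. So $\psi(v)$ is the least maximizer of $j\mapsto v^\top\theta_\psi(j)$. ∎

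### A.2 The general case

**Lemma 2.** *(a) For Borel $a,b:V\to[0,1]$, we have $Q^*(\nu)\ge\frac12\big|\omega\big(\int av\,d\nu,\int bv\,d\nu\big)\big|$.*

*(b) Let $\pi=\rho+\sigma$ be a diffuse plan for $\nu$, where $\rho,\sigma\ge0$ and $\sigma$ has first marginal $\nu'$. For every $t_0$,*
$$Q^*(\nu)\ge Q(\rho)+2\int\omega(\bar\nu',v)\operatorname{sgn}(t_0-t)\,d\rho(v,t)+Q^*(\nu').$$

*(c) If $\pi$ is diffuse and $\xi$-optimal, then $\pi_I$ is $\xi$-optimal for $\nu_I$, for every interval $I$.*

*Proof.* (a) Give three distinct scores to the blocks $\frac a2\nu$, $\frac b2\nu$ and the remainder, with the remainder lowest. Exchanging the first two blocks changes $Q$ by $\pm\omega(\int av\,d\nu,\int bv\,d\nu)$. Both values lie in $[-Q^*(\nu),Q^*(\nu)]$.

(b) Add one to all scores of $\rho$ above $t_0$. Place any plan for $\nu'$ in $(t_0,t_0+1)$ by an increasing change of scores.

(c) Apply (b) with $\sigma=\pi_I$ and $t_0\in I$. The middle term equals $2\langle\sigma,\rho\rangle$. ∎

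**Step 1 (an optimal plan).** The plans for $\mu$ with uniform second marginal form a weakly compact set. The integrand of $Q$ is bounded, and it is continuous outside $\{t=t'\}$, which is null for each $\pi\otimes\pi$. So $Q$ is continuous on this set and attains $Q^*(\mu)$.

**Step 2 (level sets).** Let $\pi$ be any optimal plan with uniform second marginal, and let $\pi_t$ be the conditional law of $v$ given the score $t$. Put $M_a(t)=\int av\,d\pi_t$, where $a$ is the constant $1$ or the indicator of a rational ball. Almost every $t$ is a Lebesgue point of all these functions. Fix such a $t$ and let $I=[t,t+\delta]$. Since $\omega(M_1(t),M_1(t))=0$,
$$Q(\pi_I)=\iint_{I\times I}\omega(M_1(s),M_1(s'))\operatorname{sgn}(s-s')\,ds\,ds'=o(\delta^2).$$
By Lemma 2(c) and (a),
$$Q(\pi_I)=Q^*(\mu_I)\ge\tfrac12\delta^2|\omega(M_a(t),M_b(t))|-o(\delta^2).$$
Hence $\omega(M_a(t),M_b(t))=0$. Shrinking the balls around two points of the support of $\pi_t$ shows that $\omega$ vanishes on this support. Thus there is a set $\Gamma$ of full $\pi$-measure such that
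$$(v,t),(v',t)\in\Gamma\implies\omega(v,v')=0.\tag{2}$$

**Step 3 (removing the randomization).** Let $q(v,\cdot)$ be the left-continuous quantile function of the score given $v$ under $\pi$. For bounded Borel functions on $\Delta\times(0,1)$, define the symmetric form
$$[g,g']=\int g(v,u)g'(v',u')\,\omega(v,v')\operatorname{sgn}\big(q(v,u)-q(v',u')\big)\,d\mu(v)\,du\,d\mu(v')\,du'.$$
Then $[1,1]=Q^*(\mu)$. Let $\mathcal G$ consist of those $g$ with $\int g(v,u)\,du=0$ for all $v$. For $g\in\mathcal G$ and small $|s|$, the density $1+sg$ defines a plan for $\mu$. Optimality gives $[g,1]=0$ and $[g,g]\le0$. So $\|g\|=\sqrt{-[g,g]}$ is a seminorm on $\mathcal G$.

This seminorm is zero. To see it, partition $\Delta$ into finitely many Borel sets $D_i$ of $\ell_1$-diameter at most $\epsilon$. On $D_i\times D_i$ we have $|\omega(v,v')|=|\omega(v,v'-v)|\le\epsilon$. Each $g\mathbf 1_{D_i}$ lies in $\mathcal G$, so
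$$\|g\|\le\sum_i\|g\mathbf 1_{D_i}\|\le\sum_i\sqrt\epsilon\,\|g\|_\infty\,\mu(D_i)=\sqrt\epsilon\,\|g\|_\infty .$$
Consequently $[1+g,1+g]=Q^*(\mu)$ for all $g\in\mathcal G$.

By Fubini's theorem, choose $u_0\in(0,1)$ such that $\varphi(v)=q(v,u_0)$ satisfies $(v,\varphi(v))\in\Gamma$ for $\mu$-almost every $v$. Take $1+g=n\mathbf 1\{u_0-1/n<u\le u_0\}$ and let $n\to\infty$. If $\varphi(v)\ne\varphi(v')$, the sign converges by left continuity. For almost every other pair, $\omega(v,v')=0$ by (2). Dominated convergence gives $Q(\varphi\circ\eta)=Q^*(\mu)$. This proves (a), and it shows that the plan of every Bayes optimal scorer is an optimal plan.

**Step 4 (parts (b) and (c)).** Let $f$ be Bayes optimal with plan $\pi$, and fix $t$. Obtain $\pi'$ by changing the score to $t$ whenever $\eta^\top\theta_f(t)>\eta^\top\theta_f(f)$. The derivative of $Q((1-s)\pi+s\pi')$ at $s=0$ is
$$2\,\mathbb E\big(\eta(X)^\top\theta_f(t)-\eta(X)^\top\theta_f(f(X))\big)_+,$$
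and it cannot be positive. Applying this to countably many $t$ whose images are dense in the range of $\theta_f$ proves (b).

For (c), break the ties of $f$ at random and apply Step 2. The tie-breaking does not change the conditional law of $\eta(X)$ given the score, and $\eta(X)$ almost surely lies in the support of that law. ∎

## B Proof of Theorem 2

Write $\theta=\theta_f$.

**Part (a).** By Theorem 1(c), an atom of $f(X)$ would give positive $\mu$-measure to a proper affine subspace. So $f(X)$ has no atoms, and $\theta$ is continuous. The function $h$ is convex and positively homogeneous, hence differentiable at almost every point of $\Delta$. By Theorem 1(b), $\theta(f(X))$ is a subgradient of $h$ at $\eta(X)$. Therefore
$$\theta(f(X))=\nabla h(\eta(X))\quad\text{almost surely}.\tag{3}$$
For $s<t$,
$$\theta_K(t)-\theta_K(s)\ge2c_{K1}\,\mathbb E\big[\eta_1(X)\mathbf 1\{s<f(X)<t\}\big].$$
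Since $\eta_1(X)>0$ almost surely, $\theta_K$ is nondecreasing and
$$\theta_K(s)=\theta_K(t)\implies\Pr(s<f(X)<t)=0\implies\theta(s)=\theta(t).\tag{4}$$
Together with (3), this proves (a).

In particular, $\varphi\circ\eta$ is Bayes optimal. By Theorem 1(c), there is a Borel set $G$ with $\mu(G)=1$ within which each level set of $\varphi$ lies in an affine subspace of dimension at most $K-r-1\le K-3$. Let $S\subset G$ be Borel, and let $\psi$ be a Lipschitz function such that, within $S$, $\varphi$ is constant on each level set of $\psi$. The coarea formula (Evans and Gariepy, 2015, Section 3.4) gives
$$\int_S|\nabla\psi|=\int\mathcal H^{K-2}\big(S\cap\{\psi=t\}\big)\,dt=0,\tag{5}$$
where $\mathcal H^{K-2}$ is Hausdorff measure.

**Part (b).** By Alexandrov's theorem, the gradient of a finite convex function is differentiable almost everywhere, relative to the set where it exists (Rockafellar and Wets, 1998, Theorem 13.51). By homogeneity, this holds for $\nabla h$ at almost every point of $\Delta$. Since $\varphi$ is bounded, almost every point of $G$ belongs to one of the relatively closed sets
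$$S_j=\{v\in G:|\varphi(v')-\varphi(v)|\le j|v'-v|\text{ for all }v'\in G\}.$$
Extend $\varphi|_{S_j}$ to a Lipschitz function $\psi$. By (5), $\nabla\psi=0$ almost everywhere on $S_j$. At density points of $S_j$ where both functions are differentiable, their gradients agree.

**Part (c).** Suppose that $f=\psi_0\circ\eta$ almost surely on $\{\eta(X)\in O\}$, with $\psi_0$ continuous. By (3), $\nabla h$ agrees almost everywhere on $O$ with the continuous function $\theta\circ\psi_0$. Hence $h$ is $C^1$ on the open cone over $O$, and $\nabla h=\theta\circ\psi_0$ throughout $O$.

By (4), the level sets of $\varphi$ in $O$ are those of $\nabla h$, so they are convex. They are null by (a), so each lies in a hyperplane. A level strictly between the infimum and the supremum of $\varphi$ disconnects $O$, and must therefore be a whole hyperplane section. After shrinking $O$, every level set is such a section.

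Choose coordinates $(x,z)\in\mathbb R^{K-2}\times\mathbb R$ in which $O$ is the unit ball and $\{z=0\}$ is a level set. Distinct level sets are disjoint. So for $|a|<1/4$, the level set through $(0,a)$ is a graph $z=a+b(a)^\top x$ with $|b(a)|\le|a|$. Over $|x|\le1/2$ these graphs stay in $O$, and their disjointness gives $|b(a)-b(a')|\le2|a-a'|$.

Thus $(x,a)\mapsto(x,a+b(a)^\top x)$ is bi-Lipschitz on $\{|x|<1/4,\ |a|<1/4\}$. On its image, which has positive measure, $\psi(x,z)=a$ is Lipschitz and $\partial_z\psi\ge2/3$ almost everywhere. The function $\varphi$ is constant on the level sets of $\psi$, and $G$ has full measure in $O$. This contradicts (5). ∎

## C Proof of Theorem 3

**Step 1 (reduction to ordering vectors).** On $\mathbb R^4$, let
$$\omega_0\big((a,z,p,q),(a',z',p',q')\big)=za'-az'+pq'-qp'.$$
Consider ordering a list of integer vectors, of polynomial size and with $a>0$, so as to maximize $\Omega=\sum_{u\text{ above }v}\omega_0(u,v)$. We embed this problem in ours.

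The all-ones vector satisfies $A\mathbf 1\ne0$, because the last coordinate of $A\mathbf 1$ is positive. Since $r\ge2$, symplectic Gram–Schmidt gives fixed rational vectors $e_z,e_p,e_q$ with $\omega(e_z,\mathbf 1)=\omega(e_p,e_q)=1$ and all other pairings among these four vectors zero. The map
$$J(a,z,p,q)=L^2a\mathbf 1+ze_z+L(pe_p+qe_q)$$
satisfies $\omega(Ju,Jv)=L^2\omega_0(u,v)$. For a large enough integer $L$ of polynomial size, all images have positive coordinates. After clearing a fixed denominator, read each image as the label counts of one instance. This gives a sample of polynomial size.

For a strict order, $Q$ is a known positive multiple of $\Omega$. Ties do not help, since the value of a scorer is the average over one way of breaking its ties and the opposite way. It remains to reduce Vertex Cover to maximizing $\Omega$.

**Step 2 (the construction).** Name the $n$ vertices of the graph by the odd numbers $1,3,\dots,2n-1$. Let $M=Cn^5$ for a large integer constant $C$. Put $\chi_t=\mathbf 1\{t\text{ is odd}\}$ and
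$$S_t=M^3\,(Mt,\ Mt^2,\ \chi_tt^4,\ \chi_tt^3),\qquad t=0,\dots,2n .$$
The list consists of the following vectors, which become integral after multiplication by $2M$:

- the *anchors* $u_t=S_t-S_{t-1}$, for $t=1,\dots,2n$;
- for each vertex $\alpha$, the vector $y_\alpha=\big(1,\ 2\alpha+\frac1{2M},\ 0,\ M^2\big)$;
- for each edge $e=\{\alpha,\beta\}$, with $w_e=2(\alpha+\beta)$, the vector
$$x_e=\Big(\alpha^2+4\alpha\beta+\beta^2,\ \alpha\beta w_e-\frac{w_e}{2M},\ Mw_e,\ M\Big).$$

For $t>s$ we have $\omega_0(u_t,u_s)=2(t-s)M^8+O(n^7M^6)\ge M^8$. All pairs that involve another vector contribute $O(n^7M^5)$ in total. So in an optimal order the anchors increase from bottom to top.

Say that a non-anchor vector is in *slot* $t$ if exactly $t$ anchors lie below it. A vector $v$ in slot $t$ gains $2\omega_0(v,S_t)-\omega_0(v,S_{2n})$ from the anchors, and the second term does not depend on $t$. Direct computation gives
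$$2\omega_0(y_\alpha,S_t)=2M^4U_\alpha(t)+M^3t,\qquad 2\omega_0(x_e,S_t)=2M^4U_e(t)-M^3w_et,$$
with the integer-valued functions
$$U_\alpha(t)=\alpha^2-(t-\alpha)^2-M\chi_tt^4,$$
$$U_e(t)=\alpha\beta w_et-(\alpha^2+4\alpha\beta+\beta^2)t^2+\chi_t(w_et^3-t^4).$$
The maximizers of $U_\alpha$ are exactly $\alpha\pm1$. For odd $t$, $U_e(t)=\alpha^2\beta^2-(t-\alpha)^2(t-\beta)^2$. For even $t$, maximizing the quadratic gives
$$U_e(t)\le\frac{\alpha^2\beta^2(\alpha+\beta)^2}{\alpha^2+4\alpha\beta+\beta^2}<\alpha^2\beta^2 .$$
So the maximizers of $U_e$ are exactly $\alpha$ and $\beta$.

**Step 3 (the optimum).** We have $\omega_0(x_e,y_\alpha)=M^3w_e+O(n^3)$ for every edge and every vertex. These error terms, together with all edge–edge and vertex–vertex pairs, contribute $O(n^5M^2)$. The terms with factor $M^3$ total $O(n^4M^3)$, whereas a slot that does not maximize its function $U$ loses at least $2M^4$.

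Hence, in an optimal order, $y_\alpha$ is in slot $\alpha-s_\alpha$ for some $s_\alpha\in\{\pm1\}$, and $x_e$ is in a slot $t_e\in e$. All such choices are possible. If $t_e=\alpha$, the number of vertex vectors below $x_e$ minus the number above it is $\alpha-n+s_\alpha$. The coefficient of $M^3$ is therefore
$$\sum_\alpha(\alpha-s_\alpha)-\sum_ew_et_e+\sum_ew_e(t_e-n+s_{t_e})=\text{const}+\sum_ew_es_{t_e}-\sum_\alpha s_\alpha .$$
Let $T=\{\alpha:s_\alpha=1\}$. After optimizing each $t_e$, this expression equals a constant minus $2\big(|T|+\sum_{e\cap T=\emptyset}w_e\big)$. Since $w_e\ge1$, the minimum of the bracket is the vertex cover number $\tau$. Thus
$$\max\Omega=\Omega_0-2M^3\tau+O(n^5M^2),$$
where $\Omega_0$ is computable in polynomial time. For large $C$, the error is below $M^3/2$. All numbers have polynomial size, so an inverse-polynomial approximation of $R^*$ determines $\tau$. ∎

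## D Proof of Theorem 4

In this appendix, $\lesssim$ and $\gtrsim$ hide constants that depend only on $r$. We may replace $V$ by its quotient by the kernel of $\omega$, because plans on the quotient lift by disintegration and keep their value. So let $\omega$ be the standard symplectic form on $V=\mathbb R^{2r}$. Define
$$W(\nu)=\iint|\omega|\,d\nu\,d\nu,\qquad Z(\nu)=\Big\{\int av\,d\nu:|a|\le1\Big\},\qquad s(\nu)=\operatorname{vol}(Z(\nu))^{1/r}.$$
The zonoid $Z(\nu)$ is compact, convex and symmetric, with support function $e\mapsto\int|e^\top v|\,d\nu$.

We use two classical facts (Schneider, 2014). By John's theorem, a symmetric convex body $Z$ of dimension $k$ contains a centered ellipsoid $E$ with $Z\subset\sqrt kE$. By the Brunn–Minkowski inequality, $\operatorname{vol}^{1/(2r)}$ is superadditive under sums of convex bodies in $V$.

### D.1 Zonoids

**Lemma 3.** *Let $D=(2r)^{3/2}$.*

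*(a) The span of $Z(\nu)$ has a Euclidean norm, with unit ball $E\subset Z(\nu)$, such that $\int|v|\,d\nu\le D$ and $|\omega(u,v)|\le W(\nu)|u||v|$.*

*(b) $s(\nu)\lesssim Q^*(\nu)\le W(\nu)$.*

*(c) There is a skew-symmetric form $\tilde\omega$ of rank at most $2r-2$ with $\iint|\omega-\tilde\omega|\,d\nu\,d\nu\lesssim s(\nu)$.*

*Proof.* Write $Z=Z(\nu)$. The measure $\nu$ is supported on the span of $Z$. Take John's ellipsoid in this span. In an orthonormal basis for its norm, each coordinate satisfies $\int|v_i|\,d\nu\le\sqrt{2r}$. Also $|\omega|\le W(\nu)$ on $Z\times Z$. This proves (a). The bound $Q^*\le W$ is immediate.

If the span is a proper subspace, then $s(\nu)=0$, and $\omega$ has rank at most $2r-2$ on it. Composing with a projection onto the span gives $\tilde\omega$.

Otherwise, in a suitable orthonormal basis, $\omega=\sum_{i\le r}\sigma_i\,dx_i\wedge dy_i$ with $\sigma_1\ge\dots\ge\sigma_r>0$. The volume of $E$ is a constant times $\prod_i\sigma_i$, so $\sigma_r\lesssim s(\nu)\lesssim\sigma_1$. Dropping the last term of $\omega$ gives an error of at most $\sigma_rD^2$, which proves (c). Splitting test functions into positive and negative parts in Lemma 2(a) gives $\sigma_1\le\max_{Z\times Z}|\omega|\le8Q^*(\nu)$, which proves (b). ∎

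### D.2 Lower bound

Choose a nonzero measure $\mu_0\le\mu$ with bounded density. The image of $\mu_0\otimes\mathrm{Unif}[\frac12,1]$ under $(v,u)\mapsto uv$ has bounded density and bounded support in $\mathbb R^K$. So does its projection to $V$. If $E\subset V$ is a centered ellipsoid, possibly degenerate, then $v\in E$ implies $uv\in E$. Hence, viewing $\mu_0$ on $V$, we have $\mu_0(E)\le L\operatorname{vol}(E)$ for a constant $L$.

Let $f$ take at most $m$ values. Split $\mu=\sum_j\nu_j$ according to the value of $f$. Reordering within each level gives $Q^*(\mu)\ge Q(f)+\sum_jQ^*(\nu_j)$.

Let $\nu_j'=(d\mu_0/d\mu)\nu_j$. It is dominated by both $\nu_j$ and $\mu_0$, and its mass $p_j$ satisfies $\sum_jp_j=\mu_0(\Delta)$. If $p_j>0$, let $E_j$ be the unit ball from Lemma 3(a) for $\nu_j'$. Markov's inequality gives
$$\frac{p_j}2\le\nu_j'\Big(\frac{2D}{p_j}E_j\Big)\le L\Big(\frac{2D}{p_j}\Big)^{2r}\operatorname{vol}(E_j).$$
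Since $E_j\subset Z(\nu_j)$, Lemma 3(b) gives $Q^*(\nu_j)\gtrsim L^{-1/r}p_j^{2+1/r}$. By convexity, $\sum_jp_j^{2+1/r}\ge\mu_0(\Delta)^{2+1/r}m^{-1-1/r}$. The lower bound follows from (1).

### D.3 Partitioning an optimal plan

The upper bound rests on an exchange argument. If many intervals of a plan contain blocks with the same vector sum, these blocks can be gathered in one place at little cost and then reordered. In a nearly optimal plan, this limits the overlap of the zonoids of different intervals. Put $\gamma_r=r/(2r+1)$.

**Lemma 4.** *Let $\pi$ be a diffuse $g$-optimal plan for $\nu$, with $g>0$ and $W(\nu)\le w$. Suppose that $I_1,\dots,I_N$ are disjoint intervals with $W(\nu_{I_j})\le g$ and $s(\nu_{I_j})\ge\epsilon g$, where $\epsilon>0$. Then $N\le C(r,\epsilon)\,(w/g)^{\gamma_r}$.*

*Proof.* Write $\nu_j=\nu_{I_j}$ and
$$P_j=\Big\{\int av\,d\nu_j:\tfrac12\le a\le1\Big\}=\tfrac34\bar\nu_j+\tfrac14Z(\nu_j).$$
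We first bound the overlap of these sets. Suppose that a point $u$ belongs to $P_j$ for all $j\in J$, and let $n=|J|\geq 1$. Write $u=\int a_jv\,d\nu_j$ with $\frac12\le a_j\le1$. Set $\sigma_j=a_j\pi_{I_j}$ and $\rho=\pi-\sum_{j\in J}\sigma_j$. Pick $t_j\in I_j$ and let
$$\Lambda_j=\int\omega(u,v)\operatorname{sgn}(t_j-t)\,d\rho(v,t).$$
Moving all of $\sigma_j$ to $t_j$ affects only pairs within $I_j$, so $|\langle\sigma_j,\rho\rangle-\Lambda_j|\le2g$. Also $Q(\sigma_j)\le g$. For $i\ne j$, the intervals are disjoint, so $\langle\sigma_i,\sigma_j\rangle=\pm\omega(u,u)=0$. Hence
$$Q(\pi)\le Q(\rho)+2\sum_{j\in J}\Lambda_j+5ng.$$
Now gather all the blocks at the point $t_j$ with the largest $\Lambda_j$. With $\nu'=\sum_{j\in J}a_j\nu_j$, Lemma 2(b) gives
$$Q^*(\nu)\ge Q(\rho)+2n\max_{j\in J}\Lambda_j+Q^*(\nu').$$
Since $\pi$ is $g$-optimal, $Q^*(\nu')\le6ng$.

Comparing support functions shows that $Z(\nu')\supset\frac12\sum_{j\in J}Z(\nu_j)$. Brunn–Minkowski then gives $s(\nu')\ge n^2\epsilon g/4$. By Lemma 3(b), $n\lesssim1/\epsilon$.

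We now compare volumes. Assume $N\ge1$, so that $Z(\nu)$ spans $V$. Take the norm from Lemma 3(a) for $\nu$. By Lemma 3(b), its unit ball satisfies $\operatorname{vol}(E)\lesssim w^r$. At least $N/2$ indices have $\int|v|\,d\nu_j\le2D/N$, and for these, $P_j\subset(2D/N)E$. Each $P_j$ has volume $\gtrsim(\epsilon g)^r$. The overlap bound gives
$$N(\epsilon g)^r\lesssim\epsilon^{-1}N^{-2r}w^r,$$
which is the claim. ∎

Lemma 4 does not cover intervals whose zonoid has small volume. On these, $\omega$ is close to a form of lower rank, and we use induction.

**Lemma 5.** *For each $r\ge0$ there are $B_r\ge1$ and $\kappa_r\in(0,1]$ with the following property. Let $\omega$ have rank at most $2r$, let $0<g\le w$, and let $W(\nu)\le w$. If $\pi$ is a diffuse $\kappa_rg$-optimal plan for $\nu$, then $\mathbb R$ can be partitioned into at most $B_r(w/g)^{\gamma_r}$ intervals $I$ with $W(\nu_I)\le g$.*

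*Proof.* For $r=0$, take $B_0=\kappa_0=1$. Let $r\ge1$. Our constants will satisfy $B_r\ge B_{r-1}$ and $\kappa_r\le\kappa_{r-1}$, so we may assume that the rank is exactly $2r$. Since $\gamma_{r-1}<\gamma_r$, we can choose $\lambda\in(0,1)$ with
$$B_{r-1}(4/\lambda)^{\gamma_{r-1}}\le\tfrac12\lambda^{-\gamma_r}.$$
Set $\kappa_r=\kappa_{r-1}\lambda/6$ and $g_k=\lambda^kw$.

Starting from $\{\mathbb R\}$, we build partitions into $N_k$ intervals with $W(\nu_I)\le g_k$. We refine as long as $g_k>g$. Call an interval $I$ at level $k$ *flat* if some form $\tilde\omega$ of rank at most $2r-2$ satisfies $\iint|\omega-\tilde\omega|\,d\nu_I\,d\nu_I\le\kappa_rg_k$.

*Flat intervals.* By Lemma 2(c), $\pi_I$ is $\kappa_rg_k$-optimal for $\omega$. It is therefore $3\kappa_rg_k$-optimal for $\tilde\omega$, and $3\kappa_rg_k=\kappa_{r-1}\lambda g_k/2$. Apply the induction hypothesis to $\tilde\omega$ and $\pi_I$, with $2g_k$ and $\lambda g_k/2$ in place of $w$ and $g$. This splits $I$ into at most $\frac12\lambda^{-\gamma_r}$ intervals. For the original form, each has $W\le\lambda g_k/2+\kappa_rg_k\le g_{k+1}$.

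*Other intervals.* By Lemma 3(c), these satisfy $s(\nu_I)\gtrsim g_k$. By Lemma 4, their number is $\lesssim\lambda^{-k\gamma_r}$. For each one, take the norm from Lemma 3(a) for $\nu_I$. Since $\pi$ is diffuse, we can split $I$ into $\lceil D/\sqrt\lambda\rceil$ intervals with equal values of $\int|v|\,d\pi$. Each of them has $W\le\lambda g_k=g_{k+1}$.

For a constant $C$ depending only on $r$, we obtain
$$N_{k+1}\le\tfrac12\lambda^{-\gamma_r}N_k+C\lambda^{-k\gamma_r}.$$
So $N_k\lambda^{k\gamma_r}\lesssim1$. At the first $k$ with $g_k\le g$ we have $\lambda^{-k}\le w/(\lambda g)$, and the claim follows. ∎

### D.4 Upper bound

The following uniform bound uses the standard argument of Clémençon et al. (2008).

**Lemma 6.** *Let $(v_i,\zeta_i)$, $i\le N$, be i.i.d. with $v_i\in\Delta$ and $N\geq2$. Let $k$ be a skew-symmetric kernel with $|k|\le1$. Let $U_N(\psi)$ be the average of $k(\zeta_i,\zeta_j)\operatorname{sgn}(\psi(v_i)-\psi(v_j))$ over $i\ne j$. With probability at least $1-\delta$,*
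$$\sup_{\psi\in\mathcal F_m}|U_N(\psi)-\mathbb EU_N(\psi)|\le C\sqrt{\frac{mK\log(Nm)+\log(1/\delta)}N}.$$

*Proof.* An arrangement of $H$ hyperplanes in $\mathbb R^{mK}$ has at most $(2H+1)^{mK}$ faces. With $H=N\binom m2$, the class $\mathcal F_m$ grades $N$ points in at most $(Nm^2)^{mK}$ ways. Write $U_N$ as an average, over permutations, of means over $\lfloor N/2\rfloor$ disjoint pairs. Jensen's inequality, symmetrization and Massart's finite class bound control the expected supremum by $C\sqrt{mK\log(Nm)/N}$. Changing one observation changes the supremum by at most $4/N$, so McDiarmid's inequality completes the proof. ∎

Take a diffuse optimal plan for $\mu$, and note that $W(\mu)\le1$. For $m\ge B_r$, apply Lemma 5 with $w=1$ and $g=(B_r/m)^{2+1/r}$. This gives at most $m$ intervals. Replacing each score by the index of its interval gives a plan $\pi$ with scores in $\{1,\dots,m\}$ and
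$$Q^*(\mu)-Q(\pi)\le mg\lesssim m^{-1-1/r}.$$
For $m<B_r$, a constant score satisfies the same bound, after enlarging the hidden constant.

Let $\pi_N$ be the empirical measure of $N$ independent draws from $\pi$. Then $Q(\pi_N)\to Q(\pi)$ in probability. By Lemma 1, some rule in $\mathcal F_m$ has empirical value at least $Q(\pi_N)$. Lemma 6 with $k=\omega$ and $N\to\infty$ gives $\sup_{\psi\in\mathcal F_m}Q(\psi\circ\eta)\ge Q(\pi)$. The upper bound follows from (1). ∎

## E Proof of Theorem 5

Let $e=\mathbb E\|\hat\eta(X)-\eta(X)\|_1$. Define $\tilde Q$ as in (1), with $\hat\eta$ in place of $\eta$. The entries of $A$ are at most one in absolute value, so $|Q(f)-\tilde Q(f)|\le2e$ for every scorer $f$.

Let $f^*$ be Bayes optimal. Theorem 4, applied to the distribution with class probabilities $\hat\eta$, gives
$$\sup_{\psi\in\mathcal F_m}\tilde Q(\psi\circ\hat\eta)\ge\tilde Q(f^*)-4C_rm^{-1-1/r}.$$
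By (1), it follows that
$$\inf_{\psi\in\mathcal F_m}R(\psi\circ\hat\eta)-R^*\le e+C_rm^{-1-1/r}.$$
The validation objective is the statistic $U_N(\psi)$ of Lemma 6 with $v_i=\hat\eta(X_i)$, $\zeta_i=Y_i$ and $k(y,y')=A_{yy'}$. Its mean is $Q(\psi\circ\hat\eta)$. The value $Q(\hat\psi\circ\hat\eta)$ is therefore within twice the deviation in Lemma 6 of the supremum over $\mathcal F_m$. This gives the last term of the bound. ∎
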